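# Spectral Sheaves and Approximate Representations: The Hilbert–Schmidt Stability Rate of Abelian-by-Cyclic Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Finitely generated abelian-by-cyclic groups are known to be Hilbert–Schmidt stable, but the general proof uses compactness and gives no rate. We prove a dichotomy for all such groups that are finitely presented and torsion-free. If the group is virtually nilpotent, unitary matrices that satisfy its relations up to $\delta$ lie within $C\delta^c$ of a representation. In every other case the optimal bound has order exactly $1/\log(1/\delta)$. This case includes the Baumslag–Solitar groups $BS(1,n)$ with $|n|\ge2$ and the fundamental groups of Anosov torus bundles.

We regard spectral measures as cochains of a sheaf of Wasserstein spaces, whose Dirichlet energy measures the least possible defect. The Hodge decomposition of the tangent sheaf leads to a polynomial frustration inequality for every surjective toral endomorphism. The logarithm is the cost of turning a unitary coupling into a deterministic one.

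## 1. Introduction and Motivating Example

A group is Hilbert–Schmidt stable if unitary matrices that nearly satisfy its relations are near matrices that satisfy them exactly, uniformly in the dimension. Many amenable groups have this property. For most of them it is not known how small the error must be to guarantee a given distance.

Consider $BS(1,2)$, with the relation $UV=VU^2$. In an exact solution, $V$ carries the eigenspace of $U$ at angle $x\in\mathbb R/\mathbb Z$ to the eigenspace at angle $2x$. The point $x=1/(2^\ell-1)$ has period $\ell$ under doubling. Its orbit starts exponentially close to the fixed point $0$ and later moves far from it. Take the direct sum of the $\ell$-dimensional representations that follow these two orbits, and let $V$ mix the summands at the moment when the orbits almost meet. The relation now fails by only $O(2^{-\ell})$. However, $U$ and $V^{-\ell}UV^\ell$ no longer commute, as they must in every representation. The spectrum is consistent, while the coupling is not.

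We separate these two kinds of consistency using an idea of Wu, Xie and Li [18]. They describe a system of causal mechanisms as a sheaf with Wasserstein stalks and pushforward restriction maps. They measure inconsistency by a Dirichlet energy and locate the obstruction in the first cohomology of a tangent sheaf. Here the mechanism is an integer matrix $A$ acting on a torus, and the distributions are spectral measures.

For the group $\Gamma_A$ defined in Section 3, we prove that the stability rate $F_A$ satisfies

$$
F_A(\delta)\le C\delta^{c}\quad\text{if all eigenvalues of }A\text{ are roots of unity},
\qquad
F_A(\delta)\asymp\frac1{\log(1/\delta)}\quad\text{otherwise}.
$$

This is Theorem 12. It requires no hyperbolicity or diagonalizability of $A$, and the corrected matrices have the original dimension.

## 2. Related Work

**Hilbert–Schmidt Stability.** Hadwin and Shulman [8] characterized stable amenable groups through their characters. Levit and Vigdorovich [10] related this criterion to the density of periodic measures. They proved stability for finitely generated virtually nilpotent groups and for $BS(1,n)$, among others. Yaari [19] proved the density statement that gives stability of all finitely generated abelian-by-cyclic groups. These results are qualitative.

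**Stability Rates.** Becker and Mosheiff [2] studied rates for abelian groups in permutations. In the Hilbert–Schmidt norm, Glebsky [6] gave a polynomial bound for almost commuting unitaries. Dogon and Vidick [4] obtained polynomial bounds for the lamplighter group, and their work is the closest precedent for Section 6. To our knowledge, no explicit rate was known for any $\Gamma_A$ of exponential growth, including $BS(1,2)$.

**Sheaves and Dynamics.** We take the Wasserstein sheaf, its energy and its linearization from [18], but use none of the theorems of that paper. Joining orbit segments of ergodic toral automorphisms goes back to Marcus [12] and Lind [11], and the arithmetic estimate behind it to Katznelson [9]. The choice of scale in Lemma 3 follows the pattern of the Green–Tao factorization [7]. Section 6 combines Krieger-type markers with Berg's gradual exchange of subspaces [3]. Testing approximate representations on short trivial words of large area is familiar from the work of Slofstra and Vidick [16, 17].

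## 3. Mathematical Preliminaries

### 3.1 Groups, Defects and Rates

Fix $A\in M_d(\mathbb Z)$ with $\det A\ne0$, and let

$$
\Gamma_A=\big\langle a_1,\dots,a_d,t\ \big|\ a_ia_j=a_ja_i,\ \ a_jt=t\,a_1^{A_{j1}}\cdots a_d^{A_{jd}}\big\rangle .
$$

By Bieri and Strebel [13], every non-cyclic, finitely presented, torsion-free extension of an abelian group by $\mathbb Z$ has this form. The letters $c,C$ denote positive constants that depend only on $A$ and may change from line to line.

Write $\operatorname{tr}$ for the normalized trace and $\|X\|_2^2=\operatorname{tr}X^*X$. A *pair* $(U,V)$ consists of unitaries $U_1,\dots,U_d,V$ on a Hilbert space $\mathcal H$ of finite dimension $N$. Its *defect* is the largest $\|\cdot\|_2$-distance between the two sides of a defining relation. It is *exact* if its defect is zero. The distance between two pairs is the largest $\|\cdot\|_2$-distance between corresponding generators. Moving a pair by $\varepsilon$ changes its defect by at most $C\varepsilon$.

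**Definition (Stability Rate).** $F_A(\delta)$ is the supremum, over all $N$ and all pairs of defect at most $\delta$, of the distance to the exact pairs on the same space.

### 3.2 Wasserstein Distances and Quoted Results

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathrm e(x)=e^{2\pi ix}$. For $x\in\mathbb T^n$, let $|x|$ be the flat distance to $0$. The matrix $A$ induces a map $T:\mathbb T^d\to\mathbb T^d$.

Let $W_1,W_2$ be the Wasserstein distances. By Birkhoff's theorem, two uniform measures on $N$ points, counted with multiplicity, have an optimal coupling given by a permutation. For probability measures on $\mathbb T^n$ and an integer $H\ge1$,

$$
W_1(\mu,\nu)\le C_n\Big(H^{-1/2}+H^n\max_{|m|_\infty\le H}|\hat\mu(m)-\hat\nu(m)|\Big).\tag{1}
$$

Indeed, convolution with the product Fejér kernel moves each measure by at most $C_nH^{-1/2}$. The two resulting densities differ by at most the sum of the Fourier differences.

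We use four published facts.

- **Kronecker.** A nonzero algebraic integer that is not a root of unity has a conjugate of modulus greater than $1$.
- **Baker [1].** If $\lambda$ is algebraic, $|\lambda|=1$, and $\lambda$ is not a root of unity, there are $c,b>0$ with $|\lambda^\ell-1|\ge c\ell^{-b}$ for all $\ell\ge1$.
- **Weyl [7, Proposition 4.3].** For each $n$ there is $b$ with the following property. Let $\phi(s)=\sum_{j=0}^n\alpha_j\binom sj$ with $\alpha_j\in\mathbb T$, and let $0<\zeta<1/2$. If $|K^{-1}\sum_{0\le s<K}\mathrm e(\phi(s))|\ge\zeta$, then some integer $1\le r\le\zeta^{-b}$ satisfies $|r\alpha_j|\le\zeta^{-b}K^{-j}$ for $1\le j\le n$.
- **Fine–Wilf [5].** Two bi-infinite sequences with periods $p,p'$ that agree on $p+p'$ consecutive positions are equal.

## 4. The Spectral Sheaf and Its Linearization

### 4.1 Stalks, Restriction Maps and Energy

The group $\Gamma_A$ is the fundamental group of a graph of groups with one vertex and one loop. Put the stalk $\mathcal P(\mathbb T^d)$ on both cells, with restriction maps $\mathrm{id}$ and $T_\#$. The global sections are the $T$-invariant probability measures, and the Dirichlet energy is

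$$
\mathcal E(\mu)=W_2^2(T_\#\mu,\mu).
$$

Suppose that the $U_j$ commute. Choose an orthonormal basis $(\xi_i)$ and points $x_i\in\mathbb T^d$ with $U_j\xi_i=\mathrm e((x_i)_j)\xi_i$. Define

$$
\mu_U=\frac1N\sum_i\delta_{x_i},\qquad
\pi_V=\frac1N\sum_{i,i'}|\langle V\xi_i,\xi_{i'}\rangle|^2\,\delta_{(x_i,x_{i'})}.
$$

Since $V$ is unitary, $\pi_V$ is a transport plan with both marginals $\mu_U$. Write $U^{A_j}=\prod_lU_l^{A_{jl}}$. The next lemma is the computation of Hoffman and Wielandt [14].

**Lemma 1 (Defect as Transport Cost).** *If the $U_j$ commute, then*

$$
16\int|y-Tx|^2\,d\pi_V\le\sum_j\|U_jV-VU^{A_j}\|_2^2\le4\pi^2\int|y-Tx|^2\,d\pi_V .
$$

*The minimum of the integral over all unitaries $V$ is $\mathcal E(\mu_U)$.*

*Proof.* In the basis $(\xi_i)$, the middle term equals $\int\sum_j|\mathrm e(y_j)-\mathrm e((Tx)_j)|^2\,d\pi_V$. Now use $4|s|\le|\mathrm e(s)-1|\le2\pi|s|$ for $s\in\mathbb T$. The integral is at least $\mathcal E(\mu_U)$, and the matrix of an optimal permutation attains this value. ∎

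Call a pair *classical* if, in some orthonormal basis, the $U_j$ are diagonal and $V$ is monomial. The latter means that $V\xi_i=\omega_i\xi_{\sigma(i)}$ for a permutation $\sigma$ and phases $\omega_i$.

### 4.2 The Tangent Sheaf: An Integral Obstruction

A sequence $(x_s)$ is a *$\gamma$-chain* if $|x_{s+1}-Tx_s|\le\gamma$ for all $s$. Along a cycle of length $\ell$, the tangent sheaf has stalks $\mathbb R^d$ and coboundary

$$
(\partial z)_s=z_{s+1}-Az_s,\qquad s\in\mathbb Z/\ell .
$$

Its Hodge decomposition is $(\mathbb R^d)^\ell=\operatorname{Im}\partial\oplus\ker\partial^*$. The harmonic space $\ker\partial^*$ represents $H^1$.

**Lemma 2 (Closing a Cycle).** *There is $b=b(A)\ge1$ such that every $\gamma$-chain indexed by $\mathbb Z/\ell$, with $\gamma\le c/\ell$, is uniformly within $C\ell^b\gamma$ of an exact orbit indexed by $\mathbb Z/\ell$.*

*Proof.* Choose lifts $\tilde x_s\in\mathbb R^d$ and write $\partial\tilde x=n+r$, where $n_s\in\mathbb Z^d$ and $|r_s|\le\gamma$. Let $q\ge1$ be a common multiple of the orders of the roots of unity among the eigenvalues of $A$.

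**Step 1: The harmonic part of $r$ vanishes.** A harmonic cochain satisfies $h_{s-1}=A^\top h_s$. It is therefore determined by

$$
h_0\in\ker\big((A^\top)^\ell-1\big)=\ker\big((A^\top)^{\gcd(\ell,q)}-1\big).
$$

Fix an integer basis for each of these finitely many rational spaces. It follows that $\ker\partial^*$ is spanned by integer cochains $h$ with $|h_s|\le C$.

For such $h$, the number $\langle h,r\rangle=-\langle h,n\rangle$ is an integer of modulus at most $C\ell\gamma<1$. It is zero, so $r\in\operatorname{Im}\partial$.

**Step 2: The spectral gap is polynomial.** The Fourier transform on $\mathbb Z/\ell$ identifies $\partial$ with $\bigoplus_{\omega^\ell=1}(\omega-A)$. The singular blocks belong to a finite list that does not depend on $\ell$.

In any other block, $|\omega-\lambda|\ge c\ell^{-C}$ for every eigenvalue $\lambda$ of $A$. This is clear if $|\lambda|\ne1$ or if $\lambda$ is a root of unity. Otherwise it follows from $\ell|\omega-\lambda|\ge|\lambda^\ell-1|$ and Baker's theorem. By Cramer's rule, all nonzero singular values of $\partial$ are at least $c\ell^{-C}$.

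Hence $\partial z=r$ has a real solution with $\max_s|z_s|\le C\ell^b\gamma$. The sequence $x_s-z_s$ is an exact orbit. ∎

## 5. The Frustration Inequality

### 5.1 Two Ways to Close a Long Chain

On a long cycle, the harmonic part of the error need not vanish and the gap may be too small. We then change the permutation as well as the points. This uses two lemmas, which are proved in Appendix A.

**Lemma 3 (Unipotent Orbits).** *For each $n$ there are $a,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $B\in GL_n(\mathbb Z)$ be unipotent with $\|B\|\le1/\varepsilon$, and let $u\in\mathbb T^n$. There are an integer $1\le K\le\varepsilon^{-a}$ and a point $v$ with $B^Kv=v$ and*

$$
W_1\Big(\frac1K\sum_{0\le s<K}\delta_{B^su},\ \frac1K\sum_{0\le s<K}\delta_{B^sv}\Big)\le\varepsilon .
$$

**Lemma 4 (Ergodic Bridges).** *Let $B\in M_n(\mathbb Z)$ be nonsingular, with no root of unity as an eigenvalue. Let $0<\gamma\le1/2$, and let $g\ge C_B\log(1/\gamma)$ be an integer. For all $x,y\in\mathbb T^n$ there is $z$ with $|z-x|\le\gamma$ and $|B^gz-y|\le\gamma$.*

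### 5.2 Small Energy Gives a Nearby Section

**Theorem 5 (Polynomial Frustration Inequality).** *Let $x_1,\dots,x_N\in\mathbb T^d$ and a permutation $\sigma$ satisfy $\frac1N\sum_i|x_{\sigma(i)}-Tx_i|\le\eta$. There are points $y_i$ and a permutation $\tau$ with $y_{\tau(i)}=Ty_i$ for all $i$ and*

$$
\frac1N\sum_i|x_i-y_i|+\frac1N\#\{i:\sigma(i)\ne\tau(i)\}\le C\eta^c .
$$

*Proof.* For all small $\varepsilon$, we obtain the bound $C\varepsilon$ whenever $\eta$ is below a fixed power of $\varepsilon$. This suffices, since $y_i=0$ is always an admissible choice.

**Step 1: Splitting and parameters.** Factor the characteristic polynomial of $A$ as $\chi_1\chi_2$, where $\chi_1$ contains all the cyclotomic factors. The two invariant lattices $\mathbb Z^d\cap\ker\chi_j(A)$ have a direct sum of finite index in $\mathbb Z^d$. This gives a finite covering homomorphism

$$
\mathbb T^{d_1}\times\mathbb T^{d_2}\to\mathbb T^d
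$$

that intertwines a product $A_1\times A_2$ with $A$. Here $A_1^q$ is unipotent, so $\|A_1^s\|\le Cs^d$ for $s\ge1$. No eigenvalue of $A_2$ is a root of unity. A factor of dimension zero is ignored below, with $K=1$ if $d_1=0$.

Let $R$ be a multiple of $q$ in $[\varepsilon^{-2},2\varepsilon^{-2}]$. Put $B=A_1^R$ and $\varepsilon'=\varepsilon^{2d+2}$. For small $\varepsilon$,

$$
\varepsilon'\max_{0\le s\le R}\|A_1^s\|\le\varepsilon .
$$

Thus Lemma 3 applies to $B$ with accuracy $\varepsilon'$. It always returns $KR\le\Lambda$, for an integer $\Lambda\le\varepsilon^{-C}$ that we fix.

Let $b$ be valid in Lemma 2 for both $A$ and $A_2$. Choose $\gamma$ to be a fixed power of $\varepsilon$ with $(\Lambda/\varepsilon)^{b+d+1}\gamma\le\varepsilon$. Lemma 4 for $A_2$ then allows a bridge length $g=O(\log(1/\varepsilon))\le\varepsilon R$.

**Step 2: Closing the beginning of a path.** Consider a $\gamma$-chain with at least $\Lambda$ points. Lift its first point and its errors to the cover. This gives a $C\gamma$-chain $(u_s,z_s)$, with

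$$
|u_s-A_1^su_0|\le C\Lambda^{d+1}\gamma\le C\varepsilon\qquad(0\le s<\Lambda).
$$

Lemma 3, applied to $u_0$, gives $K$, $v$ and a permutation $\rho$ of $\{0,\dots,K-1\}$ with

$$
\frac1K\sum_j|B^{\rho(j)}u_0-B^jv|\le\varepsilon'.
$$

Cut the first $KR$ indices into $K$ blocks of length $R$. Arrange the blocks in a cycle, in the order $\rho(0),\dots,\rho(K-1)$. Replace the first coordinate at the new position $s$ by $A_1^sv$. These coordinates form an exact cyclic orbit, and their average displacement is at most $C\varepsilon$.

The second coordinates form a cyclic $C\gamma$-chain, except at the junctions between blocks. At each junction, let $z^+$ be the first entry of the next block, and let $z^-$ be the entry $g$ places earlier. Lemma 4 gives $z$ with $|z-z^-|\le\gamma$ and $|A_2^gz-z^+|\le\gamma$. Replace the last $g$ entries of the block by $z,A_2z,\dots,A_2^{g-1}z$.

We have changed a fraction at most $\varepsilon$ of the second coordinates, and they now form a $C\gamma$-chain on the whole cycle. Lemma 2 makes it exact at a further cost of $C\varepsilon$.

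Projecting to $\mathbb T^d$ turns the first $KR$ indices into an exact cycle. The average displacement is at most $C\varepsilon$, and only the ends of blocks have new successors.

**Step 3: Assembly.** Call an edge $i\to\sigma(i)$ bad if its error exceeds $\gamma$. There are at most $N\eta/\gamma$ bad edges. Close each cycle of length at most $\Lambda/\varepsilon$ without bad edges by Lemma 2, at cost $C\varepsilon$.

Cut every other cycle at its bad edges, or at one edge if it has none. This produces at most $N\eta/\gamma+N\varepsilon/\Lambda$ paths. Apply Step 2 repeatedly to each path until fewer than $\Lambda$ of its indices remain. For the remaining indices, put $y_i=0$ and $\tau(i)=i$. If $\eta\le\varepsilon\gamma/\Lambda$, there are at most $2\varepsilon N$ such indices. ∎

**Corollary 6.** *(i) A classical pair of defect at most $\eta$ is within $C\eta^c$ of an exact pair.*

*(ii) For every $\mu\in\mathcal P(\mathbb T^d)$ and $N\ge1$, there is a $T$-invariant measure $\nu=\frac1N\sum_i\delta_{y_i}$ with $W_2(\mu,\nu)\le C(\mathcal E(\mu)+1/N)^c$.*

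*Proof.* For (i), Lemma 1 gives the hypothesis of Theorem 5. Replace $x_i$ by $y_i$ and $\sigma$ by $\tau$, and keep the phases $\omega_i$. The new pair is exact. Its squared distance from the old one is at most $C$ times the left side in Theorem 5.

For (ii), rounding masses on a grid gives a uniform $N$-point measure within $CN^{-c}$ of $\mu$ in $W_2$. This changes $\mathcal E^{1/2}$ by at most $CN^{-c}$. Apply Theorem 5 to an optimal permutation, and use $W_2^2\le CW_1$. ∎

**Consequence for Periodic Measures.** Taking $\mathcal E(\mu)=0$ in (ii) makes the density of periodic measures [12, 19] polynomially effective for every surjective toral endomorphism.

## 6. From Unitary Couplings to Deterministic Mechanisms

Let $(P_a)_{a\in\mathcal A}$ be a finite family of orthogonal projections with sum $1$. Call $(P,V)$ *$k$-local* if the projections $V^{-j}P_aV^j$, for $0\le j\le k$ and $a\in\mathcal A$, all commute.

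**Proposition 7 (Determinization with the Same Plan).** *Let $(P,V)$ be $k$-local, with $k\ge100$. There is a unitary $V'$, monomial in an orthonormal basis that diagonalizes every $P_a$, such that*

$$
\|V'-V\|_2\le C/k,\qquad \|P_{a'}V'P_a\|_2=\|P_{a'}VP_a\|_2\quad\text{for all }a,a'.
$$

*The constant $C$ is absolute.*

*Proof.* Let $L=4^n$ be the largest power of $4$ with $100L\le k$. Call $X\subset\mathcal A^{\mathbb Z}$ *local* if it depends only on the coordinates in $[-50L,50L]$.

Sending $\{x:x_j=a\}$ to $V^{-j}P_aV^j$ defines a Boolean homomorphism $X\mapsto[X]$ from local sets to commuting projections. In particular, $\operatorname{tr}[\cdot]$ is a probability measure on local sets. For the shift $(Sx)_j=x_{j+1}$, we have $V[X]V^*=[SX]$ whenever both sets are local.

We identify a property of positions with the set of sequences in which position $0$ has that property. Then $S^sX$ says that position $-s$ has property $X$.

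**Step 1: Periodic cores.** Choose one representative $u$ from each $S$-orbit of sequences of least period $p(u)\le L$. A position $i$ of $x$ is an *anchor of type $u$* if $x_{i+j}=u_j$ for $|j|\le3L$.

Suppose two anchors are at distance at most $4L$. By Fine–Wilf, they have the same type $u$ and are congruent modulo $p(u)$. All congruent positions between them are also anchors. The anchors therefore form arithmetic progressions, and distinct progressions are more than $4L$ apart.

If a progression has ends $i_-,i_+$, possibly infinite, with $i_+-i_->L$, call $[i_-,i_+)$ a *core*. Its *entrance* is $i_-$ and its *exit* is $i_+$, when these are finite. Let $\mathcal K_u$, $I_u$ and $O_u$ be the properties of being a type-$u$ anchor in a core, a type-$u$ entrance and a type-$u$ exit. The property of lying in a core is

$$
\mathcal K=\bigsqcup_u\ \bigsqcup_{0\le s<p(u)}S^s\mathcal K_u .
$$

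Moreover,

$$
S^{p(u)}\mathcal K_u=(\mathcal K_u\setminus I_u)\sqcup O_u,
\qquad\text{so}\qquad
\operatorname{rank}[I_u]=\operatorname{rank}[O_u].\tag{2}
$$

Call a position *free* if its distance from every closed core $[i_-,i_+]$ exceeds $L$. The *name* of position $i$ is the word $x_{[i-6L,i+6L]}$.

If $i<i'\le i+L$ have the same name, then $x$ has period $i'-i$ on $[i-6L,i'+6L]$. Both positions then lie in a core. Thus, if $0$ is free, the positions $0,\dots,L$ have distinct names.

**Step 2: Markers.** For each level $0\le\alpha\le n$, put $L_\alpha=4^{-\alpha}L$ and $r_\alpha=2^{-\alpha}L$. Select each possible name at level $\alpha$ with probability $1/L_\alpha$, independently over names and levels.

A position is an *$\alpha$-candidate* if its name is selected at level $\alpha$ and the same is true of no other position at distance less than $L_\alpha$. Every position is an $n$-candidate. An $\alpha$-candidate *survives* if, for every $\beta<\alpha$, there is no $\beta$-candidate at distance at most $r_\beta$, including distance zero.

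The *markers* are of two kinds:

- the free surviving $\alpha$-candidates, which have *span* $L_\alpha$;
- the entrances and exits, which have span $L$.

If $i$ ranges over the markers and $\lambda(i)$ is its span, the intervals $[i,i+\lambda(i))$ are disjoint. For two free markers this follows from candidacy and survival, since $r_\beta\ge L_\beta$. An entrance or exit is more than $L$ from every other marker.

Every position is within $\sum_\beta r_\beta\le2L$ of a survivor, as one sees by passing repeatedly to a candidate of lower level. That survivor is a marker or lies within $L$ of a closed core. Hence every position outside the cores is within $3L$ of a marker.

We next estimate how often short spans occur. Fix $x$ in which $0$ is free, and let $\beta=\alpha-1\ge0$. The interval $[0,r_\beta)$ contains $\lfloor2^\beta/3\rfloor$ disjoint intervals of length $3L_\beta$. In each of them, consider the event that exactly one name is selected at level $\beta$, and that it lies in the middle third. This event produces a $\beta$-candidate. Since $L_\beta\ge4$, its probability is

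$$
(1-1/L_\beta)^{3L_\beta-1}\ge(3/4)^{12}>1/32 .
$$

These events are independent of one another and of level $\alpha$. Therefore

$$
\Pr(0\text{ is a marker of span }L_\alpha)\le L_\alpha^{-1}(31/32)^{\lfloor2^{\alpha-1}/3\rfloor}.
$$

Let $M_\alpha$ be the property of being a marker of span $L_\alpha$. Disjointness gives $\operatorname{tr}[M_0]\le1/L$. Averaging over $x$ with respect to $\operatorname{tr}[\cdot]$, we can fix the selections so that

$$
\sum_\alpha\frac{\operatorname{tr}[M_\alpha]}{L_\alpha}
\le\frac1{L^2}\Big(1+\sum_{\alpha\ge1}16^\alpha(31/32)^{\lfloor2^{\alpha-1}/3\rfloor}\Big)
\le\frac C{L^2}.\tag{3}
$$

**Step 3: A monomial operator.** Divide the free markers into *classes* by their span $\lambda$ and the word $x_{[0,\lambda)}$. Count each $I_u$ and each $O_u$ as a further class.

After a free marker or an exit, the next marker occurs at a distance $h\le6L+1$, by the covering property in Step 2. That marker is free or an entrance. Similarly, every position outside the cores has a last marker at or before it, and that marker is free or an exit.

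Partition the free markers and exits into sets $Y$, according to their class, the distance $h$, the class of the next marker and the word $x_{[0,h)}$. Then:

- the sets $S^sY$, for $0\le s<h(Y)$, partition the complement of $\mathcal K$;
- the sets $S^{h(Y)}Y$ partition the free markers and entrances, and refine their classes.

Being a marker depends on coordinates within $8L$, and $h\le7L$. All the sets used here are therefore local.

Choose an orthonormal basis of each $[Y]\mathcal H$. Call its elements $\xi$ *initial*, and call the vectors $V^{h(Y)}\xi$ *terminal*. The vectors $V^s\xi$ with $0\le s<h(Y)$ form an orthonormal basis $\mathcal B$ of $(1-[\mathcal K])\mathcal H$. Each lies in the range of some $P_a$.

A *block* $G$ is either a class of free markers or a set $I_u\cup O_u$. Define a unitary $w$ that preserves each $[G]\mathcal H$ as follows.

- If $G$ is a free class, the terminal and the initial vectors in $[G]\mathcal H$ are two bases of that space. Let $w$ map the first basis onto the second.
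- If $G=I_u\cup O_u$, let $w$ map the terminal basis of $[I_u]\mathcal H$ onto the initial basis of $[O_u]\mathcal H$, and map $[O_u]\mathcal H$ unitarily onto $[I_u]\mathcal H$. This is possible by (2).
- On the orthogonal complement of all blocks, let $w=1$.

Then $wV$ permutes $\mathcal B$. By (2), it also cyclically permutes the spaces $[S^s\mathcal K_u]\mathcal H$ for $0\le s<p(u)$, each of which lies in the range of one $P_a$. Diagonalize $(wV)^{p(u)}$ on $[\mathcal K_u]\mathcal H$ and carry that basis around the cycle. Together with $\mathcal B$, this gives a basis in which $P$ is diagonal and $wV$ is monomial.

**Step 4: Spreading the correction.** Write $w=\exp(i\sum_Gf_G)$, where $f_G$ is self-adjoint, supported on $[G]\mathcal H$, and of operator norm at most $\pi$. Let $\lambda_G$ be the span of $G$, and put

$$
f_{G,s}=V^sf_GV^{-s},\qquad 0\le s<\lambda_G .
$$

These operators are supported on the mutually orthogonal projections $[S^sG]$. Each of these projections lies under a single $P_a$. Hence both $w$ and

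$$
Z=\exp\Big(-i\sum_G\sum_{s=0}^{\lambda_G-2}\Big(1-\frac{s+1}{\lambda_G}\Big)f_{G,s}\Big)
$$

commute with every $P_a$. It follows that $V'=ZwVZ^*$ is monomial in a basis that diagonalizes $P$, and has the required block norms.

The exponents telescope:

$$
V'=Zw(VZ^*V^*)V=\exp\Big(i\sum_G\frac1{\lambda_G}\sum_{s=0}^{\lambda_G-1}f_{G,s}\Big)V .
$$

By (3), $\|V'-V\|_2^2\le\pi^2\sum_G\operatorname{tr}[G]/\lambda_G\le C/L^2$. Since $L>k/400$, the proposition follows. ∎

**Role of the Transport Plan.** If the $U_j$ are linear combinations of the $P_a$, then $\pi_{V'}=\pi_V$. The operator moves by $O(1/k)$, but the defect does not change. This lets us apply Corollary 6 afterwards without losing a power of $k$.

## 7. The Stability Rate: Matching Upper and Lower Bounds

### 7.1 Reduction to a Local System

A *grid of mesh $1/M$* on $\mathbb T^n$ is a translate of the standard partition into $M^n$ half-open cubes. A uniformly random grid separates $x$ and $y$ with probability at most $nM|x-y|$.

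**Lemma 8 (Block Correction).** *Let $(R_b)$ and $(Q_b)$ be families of orthogonal projections, each with sum $1$. For a unitary $V$, put $\theta=1-\sum_b\|Q_bVR_b\|_2^2$. There is a partial isometry $W=\sum_bQ_bWR_b$ with*

$$
\|V-W\|_2^2\le2\theta,\qquad\operatorname{rank}W\ge(1-\theta)N .
$$

*If $R_b=Q_b$ for all $b$, then $W$ can be taken unitary.*

*Proof.* In a singular value decomposition of each $Q_bVR_b:R_b\mathcal H\to Q_b\mathcal H$, replace all singular values, including zeros, by $1$. Let $W$ be the sum of the results. The original singular values $s$ lie in $[0,1]$, so

$$
\frac{\operatorname{rank}W}N\ge\operatorname{tr}W^*V=\frac1N\sum s\ge\frac1N\sum s^2=1-\theta .
$$

All the assertions follow. ∎

The next lemma is a standard polynomial form of the result in [6].

**Lemma 9 (Commuting Generators).** *A pair of defect at most $\delta\le1$ is within $C\delta^c$ of a pair whose $U_j$ commute.*

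*Proof.* Suppose that $U_1,\dots,U_j$ commute and that the current defect is at most $\delta_j$. Apply Lemma 1 on $\mathbb T^j$, with the identity in place of $A$ and with $V=U_{j+1}$. Some grid of mesh $1/M$ then separates a set of pairs $(x,y)$ of $\pi_V$-mass at most $CM\delta_j$.

By Lemma 8, moving $U_{j+1}$ by $C\sqrt{M\delta_j}$ makes it commute with the spectral projections of the cubes. Move $U_1,\dots,U_j$ by $C/M$ so that they are scalar on each of these projections. With $M=\lceil\delta_j^{-1/3}\rceil$, the cost and the new defect are at most $C\delta_j^{1/3}$. Repeat this $d-1$ times. ∎

**Proposition 10 (Upper Bound).** *Put $D_k=\sum_{0\le j<k}\|A^j\|$. For $k\ge100$ and $0<\delta\le1$,*

$$
F_A(\delta)\le C\big(k^{-1}+D_k^2\,\delta^c\big).
$$

*Proof.* By Lemma 9, we may assume that the $U_j$ commute and that the defect is at most $\delta_1=C\delta^c$. Since $|\det A|\ge1$, we have $D_k\ge k$. Put $\beta=D_k^2\delta_1$. We may assume that $\beta$ is small, because $F_A\le2$.

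**Step 1: Coding.** Take a grid of mesh $1/M$, where $M=\lceil\beta^{-1/3}\rceil$, and let $\mathcal A$ be its set of cubes. Label $\xi_i$ by the word of length $k+1$ that lists the cubes of $x_i,Tx_i,\dots,T^kx_i$. For $b\in\mathcal A^k$, let $R_b$ project onto the basis vectors whose labels end in $b$, and let $Q_b$ project onto those whose labels begin with $b$.

The number $\theta$ of Lemma 8 is the $\pi_V$-mass of the pairs $(x,y)$ for which the grid separates $T^j(Tx)$ from $T^jy$ for some $0\le j<k$. By Lemma 1 and averaging, some grid has $\theta\le CMD_k\delta_1$. Thus $k\theta\le C\beta^{2/3}$. Let $W$ be given by Lemma 8, and put $n=N-\operatorname{rank}W\le\theta N$.

**Step 2: Completing $W$.** Choose an orthonormal basis $f_1,\dots,f_n$ of $\ker W$ with each vector in the range of some $R_b$. Choose an orthonormal basis $f'_1,\dots,f'_n$ of $\ker W^*$ with each vector in the range of some $Q_{b'}$.

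Suppose $f_l\in R_b\mathcal H$ and $f'_l\in Q_{b'}\mathcal H$. Add $k$ new basis vectors, labelled by the consecutive subwords of length $k+1$ of the concatenation $bb'$. Extend $W$ by sending $f_l$ through these vectors in order, and the last of them to $f'_l$.

This gives a unitary $\tilde V$ on a space $\tilde{\mathcal H}$ of dimension $N+kn$. For each $b$, it maps the span of the vectors with suffix $b$ onto the span of those with prefix $b$.

Let $P_{a,j}$ project onto the vectors whose letter in position $j\in\{0,\dots,k\}$ is $a$. Then $\tilde V^*P_{a,j}\tilde V=P_{a,j+1}$ for $j<k$. Hence $(P,\tilde V)$ is $k$-local, where $P_a=P_{a,0}$.

Let $\tilde U$ have the centre of the cube $a$ as its joint spectrum on $P_a\tilde{\mathcal H}$. The pair $(\tilde U,\tilde V)$ is within

$$
C\big(M^{-1}+\sqrt{k\theta}\big)\le C\beta^{1/3}
$$

of $(U\oplus1,V\oplus1)$, so its defect is at most $C\beta^{1/3}$. Proposition 7 gives a classical pair $(\tilde U,V')$ within $C/k$ of it, with the same defect.

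**Step 3: Returning to dimension $N$.** Let $\mathcal H'$ be spanned by $N$ vectors of the classical basis. Restrict $\tilde U$ to $\mathcal H'$, and complete the compression of $V'$ to a monomial unitary on $\mathcal H'$. Extend these operators by $1$ on the orthogonal complement.

Conjugate them by a unitary that maps $\mathcal H'$ onto $\mathcal H$ and fixes $\mathcal H\cap\mathcal H'$ pointwise. That intersection has codimension at most $2kn$ in $\tilde{\mathcal H}$. Altogether, each generator has changed by an operator of rank $O(kn)$, and so by at most $C\beta^{1/3}$ in $\|\cdot\|_2$.

We obtain a classical pair on $\mathcal H$ of defect at most $C\beta^{1/3}$, within $C(k^{-1}+\beta^{1/3})$ of $(U,V)$. Corollary 6(i) gives an exact pair within $C(k^{-1}+\beta^c)$. We may take $c\le1$, and $D_k\ge1$, so the stated bound follows. ∎

### 7.2 An Obstruction with Zero Spectral Energy

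**Proposition 11 (Lower Bound).** *If some eigenvalue of $A$ is not a root of unity, then $F_A(\delta)\ge c/\log(1/\delta)$ for all small $\delta$.*

*Proof.* **Step 1: A periodic orbit that nearly meets $0$.** The factor $\mathbb T^{d_2}$ from Theorem 5 has positive dimension and embeds in $\mathbb T^d$ as an invariant subtorus. It contains exactly $|\det(A_2^\ell-1)|$ points fixed by $T^\ell$. By the theorems of Kronecker and Baker, this number is at least $e^{c\ell}$ for large $\ell$.

Two of these points are exponentially close. Their difference $x$ satisfies

$$
x\ne0,\qquad T^\ell x=x,\qquad|x|\le e^{-c_1\ell}.
$$

The orbit of $x$ leaves a neighbourhood of $0$ that does not depend on $\ell$. Indeed, the small lifts of an orbit inside a sufficiently small neighbourhood satisfy $\tilde x_{s+1}=A_2\tilde x_s$ exactly. This would give a nonzero vector fixed by $A_2^\ell$, which is impossible.

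Put $z_{j,s}=\mathrm e((T^sx)_j)$. We can therefore fix $j_0,s_0$ with $|z_{j_0,s_0}-1|\ge c_2$, where $c_2>0$ depends only on $A$.

**Step 2: Mixing the two orbits.** On $\bigoplus_{s=0}^{\ell-1}\mathbb C^2$, set $U_j=\bigoplus_s\operatorname{diag}(z_{j,s},1)$. Let $V$ map summand $s$ identically onto summand $s+1$ for $s<\ell-1$. Let it map summand $\ell-1$ onto summand $0$ by

$$
J=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
$$

The relations hold exactly except on the last summand, where the error is at most $4\pi|x|$ in operator norm. Also, $V^\ell=\bigoplus_sJ$.

The word $\mathsf w=[a_{j_0},t^{-\ell}a_{j_0}t^\ell]$ has length $4\ell+4$ and is trivial in $\Gamma_A$. On summand $s$ it evaluates to the group commutator of $\operatorname{diag}(z,1)$ and $J\operatorname{diag}(z,1)J$, where $z=z_{j_0,s}$. Direct multiplication shows that this commutator has normalized trace $1-|z-1|^4/8$.

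Add a trivial representation of the same dimension. The normalized trace of $\mathsf w$ then lies in $[0,1-c_3/\ell]$, where $c_3=c_2^4/16$.

**Step 3: Amplification.** Take the $\ell$-th tensor power of this pair. Its defect is at most $4\pi\ell e^{-c_1\ell}$, and its value on $\mathsf w$ satisfies

$$
\|\mathsf w-1\|_2^2\ge2-2e^{-c_3}.
$$

An exact pair evaluates $\mathsf w$ to $1$. Its distance from our pair is therefore at least $(2-2e^{-c_3})^{1/2}/(4\ell+4)$. Choose $\ell=\lceil C\log(1/\delta)\rceil$, with $C$ large enough that the defect is at most $\delta$. ∎

Replacing $J$ by the identity gives an exact pair with the same $U$. These examples therefore have $\mathcal E(\mu_U)=0$.

### 7.3 The Dichotomy

**Theorem 12 (Stability Rate of $\Gamma_A$).** *Let $A\in M_d(\mathbb Z)$ be nonsingular. There are $c,C,\delta_0>0$, depending only on $A$, such that the following hold for $0<\delta\le\delta_0$.*

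1. *If every eigenvalue of $A$ is a root of unity, which is the case when $\Gamma_A$ is virtually nilpotent, then $F_A(\delta)\le C\delta^c$.*
2. *Otherwise,*

$$
\frac c{\log(1/\delta)}\le F_A(\delta)\le\frac C{\log(1/\delta)} .
$$

*Proof.* In the first case, $D_k\le Ck^d$. Apply Proposition 10 with $k=\lfloor\delta^{-c'}\rfloor$ for a small $c'>0$.

In the second case, $D_k\le(2\|A\|)^k$. Apply Proposition 10 with $k=\lfloor c'\log(1/\delta)\rfloor$. For small $c'$, the term $D_k^2\delta^c$ is at most $\delta^{c/2}$. The lower bound is Proposition 11. ∎

## 8. Conclusion and Future Work

Correcting an approximate representation of $\Gamma_A$ involves two tasks. The spectral measure must be moved to a global section, and this always has polynomial cost. The unitary coupling must also be made deterministic. This costs at most a constant times the reciprocal of the time for which nearby orbits stay close. That time is a power of $1/\delta$ in the virtually nilpotent case. It is logarithmic in every other case, and Proposition 11 shows that the resulting loss cannot be avoided.

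**Future Directions.** We have not determined the best exponent in the virtually nilpotent case, even for the Heisenberg group. The spectral sheaf is also defined for any finite graph of finitely generated abelian groups, and it is natural to ask which of these satisfy an analogue of Theorem 5.

## Appendix A. Proofs of the Closing Lemmas

### A.1 Proof of Lemma 3 (Unipotent Orbits)

In this proof, implied constants depend only on $n$. Put $H_0=\lceil\varepsilon^{-3}\rceil$ and $\zeta=\varepsilon^{3n+2}$. For $x\in\mathbb T^n$, let

$$
\Sigma_K(m,x)=\frac1K\sum_{0\le s<K}\mathrm e(m\cdot B^sx).
$$

By (1), it suffices to arrange $|\Sigma_K(m,u)-\Sigma_K(m,v)|=O(\zeta)$ for all $|m|_\infty\le H_0$.

With $\mathsf N=B^\top-1$, we have $m\cdot B^sx=\sum_{j<n}\binom sj(\mathsf N^jm)\cdot x$. Weyl's inequality gives an integer $H=\varepsilon^{-O(1)}$, which we take larger than $H_0$ and $1/\zeta$, with the following property. If $|m|_\infty\le H_0$ and $|\Sigma_K(m,x)|\ge\zeta$, then some integer $r\ge1$ satisfies

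$$
|r\mathsf N^jm|_\infty\le H,\qquad|(r\mathsf N^jm)\cdot x|\le H/K\qquad\text{for all }j\ge1.\tag{4}
$$

Let $a'$ be a sufficiently large integer depending on $n$. Fix a prime $p\in[H^{a'},2H^{a'}]$, and put $X_0=p^2$ and $X_{i+1}=X_i^{a'}$.

**Step 1: Choosing a scale.** For $0\le i\le n+1$, let $E_i$ be the real span of

$$
\{m\in\mathbb Z^n:\ |m|_\infty\le H,\ |m\cdot u|\le1/X_i\}.
$$

These spaces decrease, so $E_i=E_{i+1}=:E$ for some $i\le n$. Let the rows of $\mathsf M$ be a basis of $E$, chosen from the set that defines $E_{i+1}$.

Let $\Delta=H^{O(1)}$ be the absolute value of a nonzero maximal minor of $\mathsf M$, with $\Delta=1$ if $E=0$. By Cramer's rule, $\mathsf M$ has a right inverse $\mathsf M^+$ such that $\Delta\mathsf M^+$ is integral with entries $H^{O(1)}$. Also, $E^\perp$ has a basis of integer vectors $b_l$ of size $H^{O(1)}$.

For a lift $\tilde u$ of $u$, write $\mathsf M\tilde u=z+\rho$, with $z$ integral and $|\rho|_\infty\le1/X_{i+1}$. Putting $w=\mathsf M^+z$, we get

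$$
\tilde u=w+\xi+\mathsf M^+\rho,\qquad w\in\Delta^{-1}\mathbb Z^n,\qquad\xi=\sum_l\xi_lb_l\in E^\perp .
$$

**Step 2: Choosing the periodic point.** Put $H_1=(2H+1)^n+1$. Choose independent uniform integers $k_l\in\lfloor p\xi_l\rfloor+\{1,\dots,H_1\}$, and let $\xi'=\sum_l(k_l/p)b_l$. Then $|\xi-\xi'|\le H^{O(1)}/p$.

Let $m\in\mathbb Z^n\setminus E$ have $|m|_\infty\le H$. Some $m\cdot b_l$ is nonzero, and its modulus is less than $p$. Since $H_1<p$, the probability that $m\cdot\xi'\in\mathbb Z$ is at most $1/H_1$. We can therefore fix $\xi'$ so that this happens for no such $m$.

Let $v=w+\xi'$ modulo $\mathbb Z^n$. Then $\Delta pv=0$. Since $p>\Delta$,

$$
|m\cdot v|\ge\frac1{\Delta p}>\frac1{X_0}\qquad\text{for all }m\in\mathbb Z^n\setminus E\text{ with }|m|_\infty\le H.\tag{5}
$$

Choose a multiple $K$ of $n!\Delta p$ in $[HX_i,2HX_i]$. Then $K\le\varepsilon^{-O(1)}$. For $1\le j\le n$, the integer $\binom Kj=\frac Kj\binom{K-1}{j-1}$ is divisible by $\Delta p$. Hence $B^Kv=v$.

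**Step 3: Comparing Fourier coefficients.** Let $|m|_\infty\le H_0$.

Suppose first that $\mathsf N^jm\notin E$ for some $j\ge1$. Since $H/K\le1/X_i$, condition (4) fails for $u$ by the definition of $E_i$, and it fails for $v$ by (5). Both sums then have modulus less than $\zeta$.

Otherwise, $\mathsf N^jm$ is orthogonal to $\xi-\xi'$ for every $j\ge1$. For $0\le s<K$, we then have

$$
|m\cdot B^s(u-v)|\le|m\cdot(\xi-\xi')|+|m\cdot B^s\mathsf M^+\rho|
\le\frac{H^{O(1)}}p+\frac{H^{O(1)}K^n}{X_{i+1}}\le\zeta,
$$

provided $a'$ is large enough. The two sums differ by at most $2\pi\zeta$. ∎

### A.2 Proof of Lemma 4 (Ergodic Bridges)

We first show that if $m,m'\in\mathbb Z^n$ satisfy $m\ne0$, $(B^\top)^gm=m'$ and $|m|_\infty,|m'|_\infty\le H$, then $g\le C_B\log(2H)$.

Triangularize $B^\top$ over a number field $\mathbb F$. This gives a basis of linear forms $\phi_1,\dots,\phi_n$, with algebraic integer coefficients, such that

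$$
\phi_i\circ B^\top\in\lambda_i\phi_i+\operatorname{span}(\phi_1,\dots,\phi_{i-1}).
$$

For the least $i$ with $\phi_i(m)\ne0$, we have $\phi_i(m')=\lambda_i^g\phi_i(m)$.

All conjugates of $\phi_i(m)$ and $\phi_i(m')$ have modulus at most $C_BH$. The norm of $\phi_i(m)$ is a nonzero integer, so each of its conjugates has modulus at least $(C_BH)^{1-[\mathbb F:\mathbb Q]}$. By Kronecker's theorem, some embedding of $\mathbb F$ gives $|\lambda_i|>1$. In that embedding, $|\lambda_i|^g\le(C_BH)^{[\mathbb F:\mathbb Q]}$. This proves the claim.

Now let $\kappa$ be the law of $(z,B^gz)$, where $z$ is uniform on $\mathbb T^n$. Its Fourier coefficient at $(m',m)$ vanishes unless $m'+(B^\top)^gm=0$. For $g>C_B\log(2H)$, the claim and (1) show that $\kappa$ is within $C_nH^{-1/2}$ of Haar measure on $\mathbb T^{2n}$ in $W_1$.

If the support of $\kappa$ missed the ball of radius $\gamma$ about $(x,y)$, this distance would be at least $c_n\gamma^{2n+1}$. Taking $H=\lceil C'\gamma^{-4n-2}\rceil$, with $C'$ large, rules this out. The required lower bound on $g$ is then $O_B(\log(1/\gamma))$. ∎
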